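# Noise, Memory and Replay in Neural Active Learning: A Tight Trade-off

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how far the hard-margin regret bound of Ban et al. (NeurIPS 2022) can be improved under warm-start training. That bound is linear in $\mu$, the cumulative squared loss of the best network in a ball, so a constant rate of label noise makes it linear in the horizon $T$. We study the neural tangent kernel model with the regression function inside the ball.

We prove that a learner which keeps $s$ bits and replays $b$ uniformly random past examples per round has regret $\Omega(\sqrt{\mu/(sb)})$. This holds for every architecture and update rule, even when all labels and the replay buffer are free. A new algorithm matches the bound up to logarithms, for fixed norm and margin and inputs of polylogarithmic bit length. Without a buffer and with $N$ label queries, the optimal regret is $\widetilde\Theta(T/N+\sqrt{\mu/s})$.

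## 1 Introduction

A streaming active learner classifies instances as they arrive and chooses which labels to buy. When the learner is a neural network, it also pays for the parameters it keeps and the examples it revisits. This paper asks how much regret those two resources can remove.

Wang et al. [16] gave the first guarantees for such learners, using the Neural Tangent Kernel (NTK). Ban et al. [3] replaced retraining by *warm start*: each round takes one gradient step on a mini-batch drawn uniformly from the history. Under a hard margin $\epsilon$, their Theorem 4.2 states the regret bound
$$O\big((\mu+L^2\nu^2+\log T)/\epsilon\big).\tag{1.1}$$
Here $L$ is the depth, $\nu$ is the radius of a ball of networks, and $\mu$ is the least cumulative squared loss in that ball.

This leaves three questions. First, $\mu$ is measured against the realized labels, so noise alone can make it $\Theta(T)$. Must noise enter the regret? Second, the width is polynomial in $T$. Does a fast rate need so many parameters? Third, the batch size is absent from (1.1). What does replay buy? One formula answers all three.

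### 1.1 Main contributions

(1) We prove a lower bound of order $\sqrt{\mu/(sb)}$ for every learner with $s$ bits of state and $b$ uniform replays per round. At a constant noise rate, polylogarithmic regret therefore requires (parameters) × (batch size) $\ge T/\mathrm{polylog}\,T$, even in polylogarithmic input dimension.

(2) We attain this rate for every bounded kernel and every unknown input distribution. Polylogarithmic memory already reduces $\mu$ to $\sqrt\mu$. The main tool is a procedure that denoises the label of one input using a number of labels that depends only on $\nu/\epsilon$.

(3) When the input distribution is known, the leading term of the upper bound also matches in $\nu$ and $\epsilon$.

(4) For one-pass active learners, the costs of limited labels and limited memory add.

### 1.2 Related Work

The guarantees in [16, 3] and the follow-up [4] assume polynomial width. Polylogarithmic width suffices for separable data [11]. Under a hard margin, the number of random features can be independent of the target accuracy, with distribution-dependent constants [17]. Our lower bound limits what can hold uniformly over noisy distributions.

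Memory lower bounds with noisy labels are known for parities and other finite learning problems [9, 18, 19]. They concern independent examples that are read once. Our hard instance is closer to hide-and-seek [15] and the needle problem [1, 13, 5], whose sharp bounds cover repeated passes in a fixed order [5]. The one-pass case of our lower bound is a relative of those results.

Uniform replay needs another argument. It reuses each noisy label at random times, so successive reads are dependent and do not form passes. We use the information measure of [6] and, as in [7], the learner's ignorance of future arrivals. The new step bounds the effect of changing a label *inside a buffer on which we have conditioned*.

Our denoiser is a thresholded Kaczmarz iteration; a similar recursion produces the decorrelating weights of [8]. Predicting one label with few queries is studied for Lipschitz functions in [2]. The $T/N$ lower bound is the standard star argument [10, 14].

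Sections 2 and 3 give the model and algorithms, and Section 4 gives the results. All proofs are in the Appendix. They use no theorem of [3] or [4].

## 2 Problem Definition

Let $\mathcal X$ be a finite set of unit vectors in $\mathbb R^d$. The examples $(x_t,y_t)$, $t\in[T]$, are i.i.d. from a distribution $\mathcal D$ on $\mathcal X\times\{\pm1\}$ with marginal $\mathcal D_{\mathcal X}$. Put $f(x)=\mathbb E[y\mid x]$ and $\operatorname{sgn}0=1$. The excess risk of a classifier $g$ is
$$\mathcal E(g)=\mathbb E\big[|f(x)|\,\mathbf 1\{g(x)\ne\operatorname{sgn}f(x)\}\big].$$
If $g_t$ is used in round $t$, the latest and cumulative population regrets of [3] are, in expectation, $R_T=\mathbb E\,\mathcal E(g_T)$ and $\mathbf R_T=\sum_{t\le T}R_t$.

Fix a kernel with feature map $\psi$ satisfying $\|\psi(x)\|\le1$.

**Definition 2.1 (Problem class).** $\mathcal P(\nu,\epsilon,\mu)$ is the set of distributions for which, on the support of $\mathcal D_{\mathcal X}$,
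$$f(x)=\langle w^*,\psi(x)\rangle\ \text{ with }\|w^*\|\le\nu,\qquad |f(x)|\ge\epsilon,$$
and for which $T\,\mathbb E(y-f(x))^2\le\mu$.

Throughout, $T\ge3$, $1/T\le\epsilon\le1/2$ and $\nu,\mu,b,N\in[1,T]$. We write $V=\nu^2/\epsilon^2$ and $q=\mu/T$.

**Definition 2.2 (Replay learner).** The learner has a state of $s$ bits, which determines $g_t$. After it predicts in round $t$, the record $(t,x_t,y_t)$ joins a buffer. The learner then takes $b$ *steps*. In each step it reads an independent uniformly random record of the buffer and updates its state.

**Definition 2.3 (One-pass learner).** The learner has a state of $s$ bits and no buffer. In round $t$ it predicts, decides whether to query $y_t$, and updates its state from $x_t$ and the answer, if any. It makes at most $N$ queries in expectation.

All these rules are arbitrary. They may depend on the step number, the problem parameters and a free read-only random seed.

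**Remark 2.1.** Definition 2.2 abstracts Algorithm 2 of [3], with all labels revealed and batches drawn with replacement. Take a network with $P$ trainable parameters and $O(1)$ accumulators per parameter, each of $O(\log T)$ bits. Its state has $s=O(P\log T)$ bits, and its random initialization belongs to the seed. Only raw records are free. Stored pseudo-labels, residuals and past iterates count toward $s$.

## 3 Proposed Algorithms

A label that contradicts the current classifier may be noise, or may reveal a real error. We hold $m$ such examples at a time, test them in parallel, and train a perceptron on those that pass. Let $\Lambda$ be the least odd integer above $80\ln T$. A *word* is $O(\omega)$ bits, where $\omega=\log(T|\mathcal X|)$.

*Sources.* A *source of size $t_1$* is a pool of $t_1$ i.i.d. records, read at independent uniform indices. A source of infinite size returns fresh examples.

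*Sparse probe.* A probe guesses $\operatorname{sgn}f(x)$ for one input, given a tolerance $\rho\in(0,1]$. Algorithm 1 subtracts from $\psi(x)$ a few correlated feature vectors and combines their labels with the same coefficients. It stores only the records it uses. Set
$$K=\lceil100V\rceil,\qquad\gamma_\ell=(2K)^{-\ell},\qquad n_\ell=(2K)^{(2K+3)(\ell-1)}\lceil1/\rho\rceil .$$

> **Algorithm 1: Probe$(x,\rho)$**
>
> 1. Choose $\ell\in[K]$ and $n'\in\{0,\dots,n_\ell-1\}$ uniformly. Set $u=\psi(x)$ and $\hat f=0$.
> 2. For each of the next $n'$ draws $(x',y')$, compute $\beta=\langle u,\psi(x')\rangle$. If $|\beta|\ge\gamma_\ell$ and this record has not yet been used, query $y'$ and set $u\leftarrow u-\beta\psi(x')/K$ and $\hat f\leftarrow\hat f+\beta y'/K$.
> 3. Return $\operatorname{sgn}\hat f$.

For this probe put $\Gamma=2(2K)^{(2K+3)K}$ and $W=K(2K)^{2K}$.

*Ridge probe.* If $\mathcal D_{\mathcal X}$ is known, put $\Gamma=32\nu^2/\epsilon^3$ and $W=1$ instead. Let $\Sigma=\mathbb E[\psi(x)\otimes\psi(x)]$ and $\lambda=\rho\epsilon/\nu^2$. This probe returns the sign of the average of $y'\langle\psi(x),(\Sigma+\lambda)^{-1}\psi(x')\rangle$ over its draws, each term rounded to a multiple of $\epsilon/4$.

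Either probe is allotted exactly $n=\lceil\Gamma/\rho\rceil$ draws.

*Verified perceptron.* Algorithm 2 uses independent sources $0,1,\dots,\Lambda$ of equal size. Put $A=\lceil\nu^2/(\epsilon\rho)\rceil\le n$.

> **Algorithm 2: Train$(\rho,m)$**
>
> Choose $i^*\in\{0,\dots,A-1\}$ uniformly and set $w=0$. Repeat this *phase* until $i^*$ draws have been kept.
>
> 1. Read source 0, storing every example with $y\ne\operatorname{sgn}\langle w,\psi(x)\rangle$. Stop when $m$ are stored, or when keeping all these draws would bring the total to $i^*$.
> 2. For $r=1,\dots,\Lambda$, probe all stored inputs in parallel on the next $n$ draws of source $r$. A stored $(x,y)$ is *confirmed* if most of its probes return $y$.
> 3. If none is confirmed, keep all draws of line 1. Otherwise keep those up to and including the first confirmed $(x,y)$, discard the rest, and set $w\leftarrow w+y\psi(x)$.
>
> Return $x\mapsto\operatorname{sgn}\langle w,\psi(x)\rangle$. Abort with a constant classifier if more than $1000V$ updates or $100(13V+Aq/m)$ phases would be needed.

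Kept draws are only counted. The vector $w$ is stored as the list of its updates.

*Epochs.* For $t_0=1,2,4,\dots$, rounds $t_0+1,\dots,2t_0$ execute $\Lambda$ independent runs of Algorithm 2, one after another, with
$$\rho=C_2\left(\frac{\Lambda^4V\Gamma}{t_0}+\Lambda^2\sqrt{\frac{\nu^2\Gamma q}{\epsilon\,m\,b\,t_0}}\right).\tag{3.1}$$
Here $C_2$ is a large absolute constant. The majority vote of the runs predicts during the next epoch. If $\rho>1$, or the runs do not finish, a constant classifier is used.

A replay learner forms its sources by splitting the first $t_0$ records into $\Lambda(\Lambda+1)$ equal pools, ignoring any remainder. To draw from a pool, it waits until an index of that pool is replayed. A one-pass learner uses fresh examples, takes $b=1$, and adds $C_2\Lambda^3VW\nu^2/(\epsilon N)$ to $\rho$.

## 4 Regret Analysis

For the lower bound, the kernel is the depth-$L$ ReLU NTK of [3], normalized to unit diagonal (see Section 6.4).

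**Theorem 4.1 (Lower bound).** There is $c=c(L)>0$ with the following property. Let $36\ln^2(5T)\le d\le T$ and $\lambda_0=\sqrt{\ln d/\ln T}$, and suppose $c\lambda_0\nu^2\ge1$. Then there is a set $\mathcal X\subset\{\pm d^{-1/2}\}^d$ of size $4T+1$ on which the following hold.

(a) If $sb\le c\mu$, every replay learner satisfies
$$\sup_{\mathcal D\in\mathcal P(\nu,\epsilon,\mu)}\mathbf R_T\ \ge\ c\min\left\{\epsilon\mu,\ \lambda_0\frac{\nu^2}{\epsilon^2}\sqrt{\frac{\mu}{sb}}\right\}.$$

(b) Statement (a) holds with $b=1$ for every one-pass learner. For every $s$, such a learner also satisfies $\sup_{\mathcal D}\mathbf R_T\ge cT/N$.

The same bounds hold for $TR_T$. They remain true if the learner knows $\mathcal D_{\mathcal X}$ and can consult all past unlabeled inputs for free.

**Theorem 4.2 (Upper bound).** Take any kernel with $\|\psi\|\le1$ and any finite $\mathcal X$. There is $C_V=\exp(O(V^2\log V))$ such that the learners of Section 3 satisfy the following for all $\mathcal D\in\mathcal P(\nu,\epsilon,\mu)$.

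(a) If $s\ge C_V\,\omega\log T$, the replay learner has
$$\mathbf R_T\le C_V\left(\sqrt{\frac{\omega\mu}{sb}}\,\log^2T+\log^5T\right).$$

(b) Under the same condition, the one-pass learner makes at most $N$ queries. It satisfies (a) with $b=1$ and the additional term $C_V(T/N)\log^3T$.

(c) If $\mathcal D_{\mathcal X}$ is known and $s\ge CV\omega\log T$, with $C$ absolute, the replay learner with ridge probes has
$$\mathbf R_T=O\left(\frac{\nu^2}{\epsilon^2}\sqrt{\frac{\omega\mu}{sb}}\,\log^2T+\frac{\nu^4}{\epsilon^5}\log^5T\right).$$

**Corollary 4.1.** Fix $L$, $\epsilon$, $\alpha\in(0,1]$ and a large enough constant $\nu$, and let $d=\lceil T^\alpha\rceil$. Consider the worst input set with $\log|\mathcal X|\le\mathrm{polylog}\,T$, and let $s$ exceed a suitable power of $\log T$. The minimax regret is
$$\widetilde\Theta\Big(1+\sqrt{\tfrac{\mu}{sb}}\Big)\ \text{ for replay learners},\qquad\widetilde\Theta\Big(\tfrac TN+\sqrt{\tfrac{\mu}{s}}\Big)\ \text{ for one-pass learners}.$$

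Indeed, $\lambda_0$ is then bounded below. When $sb>c\mu$ the square root is $O(1)$, and the first round already costs $1/2$ on one of $f\equiv\pm1$.

**Comparison with [3].** The bound (1.1) concerns finite networks and any number of classes, and its $\mu$ also absorbs approximation error. Definition 2.1 is its binary, infinite-width counterpart in which $\mu$ comes from noise alone.

The restriction is necessary for any improvement in $\mu$. Spread mass $\mu/(4T)$ over $4T$ points with random deterministic labels, and label the remaining mass $-1$. A constant function has cumulative squared loss at most $\mu$, but guessing on unseen points costs $\Omega(\mu)$. So approximation error must be paid linearly, whereas noise costs $\sqrt{\mu/(sb)}$.

**Remark 4.1 (Over-parameterization).** Take $\mu=T$, $\epsilon=1/2$, $d=\lceil36\ln^2(5T)\rceil$ and $\nu^2=1/(c\lambda_0)=O(\sqrt{\log T})$. Every network of Remark 2.1 has regret $\Omega(\sqrt{T/(Pb\log T)})$, whether or not its training stays near initialization. Yet the Bayes classifier of the hard instance is described by $O(\log T)$ bits.

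**Remark 4.2 (Value of replay).** Apply the one-pass rate to a fully labeled stream of length $bT$ with the same noise rate. Its average excess risk is again of order $\sqrt{\mu/(sb)}/T$. While $sb\le\mu$, a replayed example is thus worth as much as a fresh one, up to logarithms.

## 5 Conclusion

Under a hard margin, label noise costs a warm-start learner $\sqrt{\mu/(sb)}$ in regret, and this rate is attainable. Three questions remain open. Our constant for an unknown marginal is exponential in a power of $\nu/\epsilon$, and we do not know whether it can be polynomial. Our algorithm is a kernel method, and we do not know whether gradient training attains the same rate. Finally, the lower bound does not cover a learner that has a free buffer and also writes to it or reads each label on arrival.

---

**Appendix.** We derive the two theorems first and then prove the lemmas they use. We write $\mathsf h^2(P,Q)=\sum_z(\sqrt{P(z)}-\sqrt{Q(z)})^2\in[0,2]$. Information is measured in nats.

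## 6 Proofs of Theorems 4.1 and 4.2

### 6.1 Proof of Theorem 4.1

Take the points $z_0,\dots,z_{4T}$ and the constant $C_L$ of Lemma 6.4, and the constant $C_1$ of Lemma 6.1. Put
$$M=2\big\lceil C_1\epsilon\sqrt{\mu sb}\,\big\rceil,\qquad k=\min\Big\{\frac M2,\ \Big\lfloor\frac{\lambda_0\nu^2}{8C_L\epsilon^2}\Big\rfloor\Big\}.$$
For small enough $c$ we have $\lambda_0\nu^2\ge8C_L$, $k\ge1$ and $M\le4T$.

For $\theta\subset[M]$, define $\mathcal D_\theta$ as follows.

- The point $z_0$ has mass $1-q$, and $f(z_0)=-1$.
- For $i\in[M]$, the point $z_i$ has mass $q/M$. We set $f(z_i)=\epsilon$ if $i\in\theta$ and $f(z_i)=-\epsilon$ otherwise.

These distributions share one marginal, and $T\,\mathbb E(y-f)^2\le Tq=\mu$. If $|\theta|\le k$, Lemma 6.4 with $\beta_0=-\epsilon$ gives $\|w^*\|^2\le C_L(1+4\epsilon^2k)/\lambda_0\le\nu^2$. Hence $\mathcal D_\theta\in\mathcal P(\nu,\epsilon,\mu)$.

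Let $\theta$ be a uniform $(k-1)$-subset of $[M]$, and let $j$ be uniform outside $\theta$. Write $\mathbb P$ and $\mathbb P'$ for probabilities when the data come from $\mathcal D_\theta$ and $\mathcal D_{\theta\cup\{j\}}$. Given $\theta\cup\{j\}$, the index $j$ is uniform in that set. The two average excess risks in round $t$ therefore sum to at least
$$\frac{q\epsilon}{M}\Big[(M-k+1)\,\mathbb P\{g_t(z_j)=1\}+k\,\mathbb P'\{g_t(z_j)=-1\}\Big]\ge\frac{q\epsilon k}{2M},$$
by Lemma 6.1. Thus both $\sup\mathbf R_T$ and $\sup TR_T$ are at least $\epsilon\mu k/(4M)$.

If $k=M/2$, this equals $\epsilon\mu/8$. Otherwise $M>2$, so $M\le4C_1\epsilon\sqrt{\mu sb}$, while $k\ge\lambda_0\nu^2/(16C_L\epsilon^2)$. This proves (a) and its one-pass version.

For the label bound, put the uniform marginal on $z_1,\dots,z_{4N}$. Compare $f\equiv-1$ with the function that equals $+1$ at a uniform $z_j$ and $-1$ elsewhere. Both are admissible by Lemma 6.4. Under the first, $z_j$ is never queried with probability at least $3/4$, and on that event the two runs coincide. The two average excess risks thus sum to at least $3/(16N)$ in every round. ∎

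### 6.2 Proof of Theorem 4.2

*Memory.* By Lemma 6.2, the stored examples and their probes occupy $O(mW)$ words. The perceptrons of two epochs occupy $O(\Lambda V)$ words. Under the stated conditions we may take $m=\Theta(s/(W\omega))\ge1$.

*Time.* Consider an epoch with $\rho\le1$, so that $t_0\ge C_2\Lambda^4$. The pools have size $t_1\ge t_0/(4\Lambda^2)$, and $t_1\ge2n$ by (3.1).

A run discards at most $A$ draws per update, so it reads $O(AV)$ draws from source 0. All runs together request
$$O\big(\Lambda^2(V+Aq/m)n\big)=O\Big(\Lambda^2\Big[\frac{V\Gamma}{\rho}+\frac{\nu^2\Gamma q}{\epsilon m\rho^2}\Big]\Big)\le\frac{t_0b}{16\Lambda^2}$$
draws, if $C_2$ is large. A one-pass learner therefore always finishes.

Each of the $t_0b$ replay steps hits the requested pool with conditional probability at least $1/(8\Lambda^2)$, and its index is then uniform in that pool. By the Chernoff bound, all requests are served except with probability $\exp(-t_0b/(64\Lambda^2))\le1/T$.

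*Risk.* Imagine that every run is allowed to finish. The runs are then independent. By Lemma 6.3 and Hoeffding's inequality, except with probability $1/T$ at least $3\Lambda/4$ of them have excess risk at most $2100\rho$. Wherever the majority errs, at least $\Lambda/4$ of these runs err. So the majority has excess risk at most $8400\rho$.

Each round of the next epoch thus has $R_t\le8400\rho+2/T$, which also holds trivially when $\rho>1$. Summing (3.1) over epochs gives
$$\mathbf R_T=O\Big(\Lambda^5V\Gamma+\Lambda^2\sqrt{\nu^2\Gamma\mu/(\epsilon mb)}\Big).$$
The two choices of $(\Gamma,W)$ give (a) and (c).

*Labels.* In one pass, each draw of source 0 causes at most $1+\Lambda W$ queries. An epoch therefore makes $O(\Lambda^2AVW)$ queries. The term added to $\rho$ makes this at most $N/\Lambda$, and there are at most $\Lambda$ epochs. That term adds $O(\Lambda^3VW\nu^2T/(\epsilon N))$ to the regret, proving (b). ∎

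### 6.3 Main Lemmas

**Lemma 6.1 (One changed point stays hidden).** There is an absolute constant $C_1$ with the following property. Let $s\le\mu b$, $M\ge C_1\epsilon\sqrt{\mu sb}$ and $|\theta|\le M/2$, and let $j$ be uniform on $[M]\setminus\theta$. For $n\le Tb$, consider the joint law of $j$, the seed, the inputs and the state $\sigma_n$ after $n$ steps. Its versions under $\mathcal D_\theta$ and $\mathcal D_{\theta\cup\{j\}}$ are within total variation distance $1/2$.

This holds for replay learners, and for one-pass learners with $b=1$. The rules may depend on all inputs seen so far.

*Proof.* Fix the seed. We treat replay first.

*Step 1: coupling.* Generate the buffer from $\mathcal D_\theta$, independently of $j$. *Mark* each record with $(x,y)=(z_j,-1)$ independently with probability $2\epsilon/(1+\epsilon)$. Flipping the marked labels yields a buffer from $\mathcal D_{\theta\cup\{j\}}$. We use two facts.

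- (F1) Given $j$, the marks are i.i.d. with mean $p=q\epsilon/M\le1/C_1$.
- (F2) Given the buffer but not $j$, each record is marked with probability at most $4\epsilon/M$.

Let $\mathcal G$ be the event that, for every $t$, at most $8pt$ of the first $t$ records are marked. Sample means form a reversed martingale, so (F1) and Doob's inequality give $\mathbb P(\mathcal G)\ge7/8$.

Put $D=\lceil1/(8p)\rceil\ge2$. Call a step *late* if it belongs to a round $t\ge D$. On $\mathcal G$, marked records can be read only in late steps.

Generate the read at step $\tau$ in two stages. First draw independent uniform indices $I_\tau^0,I_\tau^1$, with records $U_\tau^0,U_\tau^1$. Then read $U_\tau^{\xi_\tau}$, where $\xi_\tau$ is a fair bit. Let $\Omega$ consist of the unflipped buffer and all the indices. Below, $\sigma_\tau$ refers to the run on the unflipped buffer.

For $\tau\le u$ and a record $z$, define a random law $P_{\tau,u}(z)$ on states. Start from $\sigma_{\tau-1}$, read $z$ at step $\tau$, and at each step $v\in(\tau,u]$ read $U_v^0$ or $U_v^1$ according to a fresh fair bit. Then $P_{\tau,u}(z)$ is the law of the resulting state over those bits.

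Let $E_{\tau,u}$ be the event that the input of $U_\tau^0$ is not $z_0$ and that $I_\tau^0\ne I_v^a$ for all $v\in(\tau,u]$ and $a\in\{0,1\}$. Writing $\bar U$ for $U$ with its label flipped, set
$$\Delta_{\tau,u}=\mathbf 1_{E_{\tau,u}}\ \mathsf h^2\big(P_{\tau,u}(U_\tau^0),P_{\tau,u}(\bar U_\tau^0)\big).$$
By data processing, $\Delta_{\tau,u}$ is nonincreasing in $u$.

*Step 2: few flips can influence one state.* We claim that for every $u$,
$$\sum_{\tau\text{ late},\ u-D<\tau\le u}\mathbb E\,\Delta_{\tau,u}\le384s.\tag{6.1}$$

Given $\Omega$ and $\xi_{<\tau}$, the law of $\sigma_u$ when $\xi_\tau=a$ is $P_{\tau,u}(U_\tau^a)$. Since $\mathsf h^2\le\mathrm{KL}$ and $\mathsf h$ is a metric, the Jensen–Shannon divergence is at least $\mathsf h^2/4$. The chain rule gives
$$\sum_{\tau\le u}\mathbb E\,\mathsf h^2\big(P_{\tau,u}(U_\tau^0),P_{\tau,u}(U_\tau^1)\big)\le4\sum_{\tau\le u}I(\sigma_u;\xi_\tau\mid\xi_{<\tau},\Omega)\le4s.\tag{6.2}$$

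This controls only records that occur in the buffer, and $\bar U_\tau^0$ does not. To transfer the bound, we show that the learner can rarely recognize it as false.

Fix a late step $\tau$, in round $t$, and let $Y$ be the label of $U_\tau^0$. Let $\mathcal F'$ consist of all inputs together with the indexed records $U_\tau^1$ and $U_v^a$, for $v\in(\tau,u]$ and $a\in\{0,1\}$. Put $\mathcal F=(\mathcal F',I_\tau^0)$.

The buffer labels are independent given $\mathcal F'$. The index $I_\tau^0$ is uniform and independent of the buffer, $\mathcal F'$ and $\sigma_{\tau-1}$ jointly. Hence
$$I(Y;\sigma_{\tau-1}\mid\mathcal F)=\frac1t\sum_{i\le t}I(y_i;\sigma_{\tau-1}\mid\mathcal F')\le\frac st\le\frac sD.\tag{6.3}$$

Let $E'=E_{\tau,u}\cap\{I_\tau^1\ne I_\tau^0\}$. Let $U(y)$ be $U_\tau^0$ with its label set to $y$, and put
$$F(y)=\mathbf 1_{E'}\ \mathsf h^2\big(P_{\tau,u}(U(y)),P_{\tau,u}(U_\tau^1)\big).$$
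The event $E'$ is determined by $\mathcal F$, and both values $F(\pm1)$ are determined by $(\mathcal F,\sigma_{\tau-1})$. On $E'$, each value of $Y$ has probability at least $1/4$ given $\mathcal F$.

Now condition also on $\sigma_{\tau-1}$. If both values of $Y$ still have probability at least $1/8$, the conditional mean of $F(-Y)$ is at most seven times that of $F(Y)$. Otherwise, by Pinsker's inequality, the posterior has divergence at least $1/32$ from the prior. By (6.3), this second case occurs within $E'$ with probability at most $32s/D$. Since $F\le2$,
$$\mathbb EF(-Y)\le7\,\mathbb EF(Y)+64s/D.$$

The variable $\Delta_{\tau,u}$ does not involve $I_\tau^1$, which differs from $I_\tau^0$ with conditional probability at least $1/2$. The triangle inequality now gives
$$\mathbb E\Delta_{\tau,u}\le2\,\mathbb E[\mathbf 1_{E'}\Delta_{\tau,u}]\le4\,\mathbb EF(Y)+4\,\mathbb EF(-Y)\le32\,\mathbb EF(Y)+256s/D.$$
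Summing over at most $D$ steps and using (6.2) proves (6.1).

*Step 3: marked records arrive unpredictably.* Call a step $\tau\le n$ *hot* if $U_\tau^0$ or $U_\tau^1$ is marked. Let $u(\tau)$ be the step just before the next hot step after $\tau$, or $n$ if there is none.

Condition on $\Omega$, $j$ and the marks. For either buffer, the states just before hot steps, followed by $\sigma_n$, form a Markov chain driven by the bits $\xi$. The two chains have the same initial law.

Let $S$ be the sum of $\mathsf h^2$ between their transition laws, evaluated along the unflipped run. If $U_\tau^0$ is marked, then $E_{\tau,u(\tau)}$ holds. Joint convexity of $\mathsf h^2$ and the symmetry between $U^0_\tau$ and $U^1_\tau$ give
$$\mathbb E[\mathbf 1_{\mathcal G}S]\le\sum_{\tau\le n,\ \tau\text{ late}}\mathbb E\big[\mathbf 1_{\mathcal G}\,\mathbf 1\{U_\tau^0\text{ marked}\}\,\Delta_{\tau,u(\tau)}\big].$$
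Moreover,
$$\Delta_{\tau,u(\tau)}\le\sum_{u=\tau}^{\min(n,\tau+D-1)}\Delta_{\tau,u}\Big(\mathbf 1\{u+1\text{ hot}\}+\mathbf 1\{u=n\}+\frac1D\Big).$$
If $u(\tau)<\tau+D$, the term $u=u(\tau)$ proves this. Otherwise it follows from monotonicity in $u$.

The indices of step $u+1$ are independent of everything else in such a term. On $\mathcal G$, they make that step hot with probability at most $16p$. Integrate them out, drop $\mathbf 1_{\mathcal G}$, and apply (F2). This is allowed because $\Delta_{\tau,u}$ depends only on $(\Omega,\xi)$, which is independent of $j$ and the marking coins.

Using $1/D\le8p$, (6.1), $pn\le\epsilon\mu b/M$ and $s\le\sqrt{\mu sb}$, we obtain
$$\mathbb E[\mathbf 1_{\mathcal G}S]\le\frac{4\epsilon}{M}(24pn+1)\cdot384s\le1536\Big(\frac{24}{C_1^2}+\frac1{C_1}\Big)\le10^{-6}$$
for large $C_1$. Apply Lemma 6.5 conditionally on $\Omega$, $j$ and the marks, and average using Jensen's inequality. The total variation distance is at most $1/8+0.04+150\cdot10^{-6}+0.1<1/2$.

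*One pass.* We may give the learner every label. Let $U_\tau^0,U_\tau^1$ be two distinct records with the common input $x_\tau$ and conditionally independent labels, and mark them as before. Take $\mathcal G$ to be the sure event and call every step late. The information in (6.3) is now zero. Given $j$ and everything up to step $u$, step $u+1$ is hot with probability at most $2p$. The remaining steps are unchanged. ∎

**Lemma 6.2 (Probes).** Suppose $n\le T$ and the source has size at least $2n$. For either probe there is a deterministic set $\mathcal B\subset\mathcal X$ with $\mathbb E[|f(x)|\mathbf 1_{\mathcal B}(x)]\le\rho$ such that, for each $x\notin\mathcal B$ in the support, the probe returns $\operatorname{sgn}f(x)$ with probability at least $3/4$. A probe stores $O(W)$ words. The sparse probe queries at most $W$ labels.

*Proof.* *Sparse probe.* Note that $n_K\le n$. Each update lowers $\|u\|^2$ by at least $\beta^2/K$. Hence $\|u\|\le1$ and $\sum\beta^2\le K$, the sum running over updates. At level $\ell$, there are therefore at most $K/\gamma_\ell^2\le W$ updates, and $\sum|\beta|/K\le1/\gamma_\ell$. Also
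$$\hat f-f(x)=\frac1K\sum\beta\,(y'-f(x'))-\langle w^*,u\rangle .$$
The used records are distinct, and their choice and coefficients do not depend on labels. So the first term has mean zero and variance at most $1/K$. Its absolute value reaches $\epsilon/2$ with probability at most $4/(K\epsilon^2)<1/8$.

Let $\mathcal B$ be the set of $x$ for which $\mathbb P\{|\langle w^*,u\rangle|\ge\epsilon/2\}>1/8$. Outside $\mathcal B$, the probe is correct with probability at least $3/4$. It remains to show that $\mathcal D_{\mathcal X}(\mathcal B)\le\rho$.

Put $Z_\ell(u)=\{x':|\langle u,\psi(x')\rangle|\ge\gamma_\ell\}$, and let the level-$\ell$ iteration run for $n_\ell$ draws. Each draw has a new index with conditional probability at least $1/2$. It is then a fresh example, and causes an update if its input lies in $Z_\ell(u)$. Since $n'$ is uniform, the residual after $n'$ draws satisfies
$$\mathbb E\,\mathcal D_{\mathcal X}(Z_\ell(u))\le\frac{2K}{\gamma_\ell^2n_\ell}\qquad\text{for every starting point }x.\tag{6.4}$$

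Suppose $\mathcal D_{\mathcal X}(\mathcal B)>\rho$. Draw $x^{(1)},\dots,x^{(K)}$ independently from $\mathcal D_{\mathcal X}$ conditioned on $\mathcal B$. Run level $\ell$ on $x^{(\ell)}$ with its own independent source, obtaining the residual $u_\ell$. By the definition of $\mathcal B$,
$$\mathbb E\sum_\ell\langle w^*,u_\ell\rangle^2\ge K\epsilon^2/32>3\nu^2.\tag{6.5}$$

We show that these residuals are nearly orthogonal. Let $\ell<\ell'$. The vector $u_\ell$ is a combination of the features of $x^{(\ell)}$ and of $n_\ell$ draws, with coefficients of total absolute value at most $2/\gamma_\ell$. These inputs are independent of $u_{\ell'}$. Each draw has law $\mathcal D_{\mathcal X}$, and $x^{(\ell)}$ has density at most $1/\rho$ with respect to it. By (6.4), some one of them lies in $Z_{\ell'}(u_{\ell'})$ with probability at most
$$\Big(\frac1\rho+n_\ell\Big)\frac{2K(2K)^{2K}}{n_{\ell'}}\le\frac1{K^2}.$$
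Otherwise $|\langle u_\ell,u_{\ell'}\rangle|\le2\gamma_{\ell'}/\gamma_\ell\le1/K$. Thus $\mathbb E\langle u_\ell,u_{\ell'}\rangle^2\le2/K^2$.

Let $G$ be the Gram matrix of the residuals. Bounding its off-diagonal part in Frobenius norm gives $\mathbb E\|G\|_{\rm op}\le1+\sqrt2$. But $\sum_\ell\langle w^*,u_\ell\rangle^2\le\nu^2\|G\|_{\rm op}$, which contradicts (6.5).

*Ridge probe.* Before rounding, each term has mean $f_\lambda(x)=\langle\psi(x),(\Sigma+\lambda)^{-1}\Sigma w^*\rangle$. Its second moment is at most $\|\Sigma(\Sigma+\lambda)^{-2}\|_{\rm op}\le1/(4\lambda)$. Repeated indices multiply the variance of the average by $1+(n-1)/t_1\le2$. Since $n\ge32/(\lambda\epsilon^2)$, the average is within $\epsilon/4$ of $f_\lambda(x)$ with probability at least $3/4$.

Rounding adds at most $\epsilon/8$, and the rounded sum fits in one word. The sign is then correct outside $\mathcal B=\{x:|f(x)-f_\lambda(x)|>|f(x)|/2\}$. Finally,
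$$\mathbb E[|f|\mathbf 1_{\mathcal B}]\le\frac4\epsilon\,\mathbb E(f-f_\lambda)^2=\frac{4\lambda^2}{\epsilon}\langle w^*,\Sigma(\Sigma+\lambda)^{-2}w^*\rangle\le\frac{\lambda\nu^2}{\epsilon}=\rho.\qquad∎$$

**Lemma 6.3 (Verified perceptron).** Under the conditions of Lemma 6.2, Algorithm 2 returns a classifier of excess risk at most $2100\rho$ with probability at least $0.9$.

*Proof.* Ignore the abort rule for now. Each phase uses predetermined positions of sources $1,\dots,\Lambda$. Its majority vote is therefore a random function on all of $\mathcal X$, independent of source 0.

Given these functions, whether a draw of source 0 will be discarded is determined before it is made. We may thus take the indices of kept and discarded draws from two independent sequences. The kept draws $(x_i,y_i)$ then form a source that is independent of the votes.

By Lemma 6.2, a vote at a fixed $x\notin\mathcal B$ is wrong with probability at most $e^{-\Lambda/8}\le T^{-10}$. There are at most $A\le T$ phases and $A$ kept draws. At a cost of $T^{-8}$ in probability, we may replace all votes outside $\mathcal B$ by $\operatorname{sgn}f$.

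Consider this modified process run for $A$ kept draws, and let $g^{(i)}$ be its classifier after $i$ of them. The algorithm returns $g^{(i^*)}$. Let $U$ be the number of updates and $S$ the sum of $|f(x_i)|$ over updates. Let $S_{\mathcal B}=\sum_{i\le A}|f(x_i)|\mathbf 1_{\mathcal B}(x_i)$, so that $\mathbb ES_{\mathcal B}\le A\rho$.

Every update has $y\langle w,\psi(x)\rangle\le0$, so $\|w\|^2\le U\le S/\epsilon$. Updates outside $\mathcal B$ use the Bayes label. Hence
$$S-2S_{\mathcal B}\le\langle w^*,w\rangle\le\nu\sqrt{S/\epsilon}\le\frac S2+\frac{\nu^2}{2\epsilon}.$$
Since $\nu^2/\epsilon\le A\rho\le2\nu^2/\epsilon$, we get $\mathbb ES\le5A\rho$ and $\mathbb EU\le10V$.

Given the votes and the earlier kept draws, the next kept draw is fresh with probability at least $1/2$. Suppose its input lies outside $\mathcal B$ and the classifier disagrees there with $\operatorname{sgn}f$. With probability at least $1/2$ it carries the Bayes label, and it then causes an update. Therefore
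$$\mathbb ES\ge\frac14\sum_{i=0}^{A-1}\big(\mathbb E\,\mathcal E(g^{(i)})-\rho\big),$$
which gives $\mathbb E\,\mathcal E(g^{(i^*)})\le21\rho$.

A kept draw that is stored but not confirmed has $y\ne\operatorname{sgn}f(x)$ or $x\in\mathcal B$. The first event has probability $\mathbb E(1-|f|)/2\le\mathbb E(1-f^2)\le q$. The second has probability at most $\rho/\epsilon$. The expected number of such draws is at most $Aq+2V$.

Every phase but the last contains an update or $m$ such draws. So the expected number of phases is at most $13V+Aq/m$. By Markov's inequality, each abort condition has probability at most $0.01$, and so does excess risk above $2100\rho$. ∎

### 6.4 Ancillary Lemmas

The NTK is a function of $z=\langle x,x'\rangle$. Put $\kappa_0(z)=\frac12+\frac1\pi\arcsin z$ and $\kappa_1(z)=\frac1\pi+\int_0^z\kappa_0$. Starting from $\Sigma^0=\Theta^0=z$, define
$$\Sigma^l=\kappa_1(\Sigma^{l-1}),\qquad\Theta^l=\Theta^{l-1}\kappa_0(\Sigma^{l-1})+\Sigma^l.$$
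The normalized kernel is $(\Theta^L+\Sigma^L)/(L+2)$.

**Lemma 6.4 (Interpolation).** For $d$ and $\lambda_0$ as in Theorem 4.1, there are points $z_0,\dots,z_{4T}\in\{\pm d^{-1/2}\}^d$ with the following property. For all $\beta_0\in\mathbb R$ and $v\in\mathbb R^{4T+1}$, some $w$ satisfies $\langle w,\psi(z_i)\rangle=\beta_0+v_i$ for all $i$ and
$$\|w\|^2\le C_L(\beta_0^2+\|v\|^2)/\lambda_0,$$
where $C_L$ depends only on $L$.

*Proof.* The Taylor coefficients of $\kappa_0$ and $\kappa_1$ are nonnegative. So the kernel equals $\sum_ra_rz^r$ with $a_r\ge0$, and $a_0\ge1/(\pi(L+2))$. Coefficientwise, $\Theta^L$ dominates $2^{1-L}z\arcsin(z)/\pi$, whose even coefficients have order $r^{-3/2}$. Thus $\sum_{r\ge r_0}a_r\ge c_Lr_0^{-1/2}$ for some $c_L>0$ and all $r_0\ge1$.

Choose the points uniformly at random. By Hoeffding's inequality, a pair has $|\langle z_i,z_{i'}\rangle|>d^{-1/4}$ with probability at most $2e^{-\sqrt d/2}\le2(5T)^{-3}$. Hence some choice has no such pair.

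Let $r_0=\lceil4\ln(8T)/\ln d\rceil=O(\lambda_0^{-2})$. Every matrix $(\langle z_i,z_{i'}\rangle^r)_{i,i'}$ is positive semidefinite. For $r\ge r_0$ it is at least $I/2$, by diagonal dominance. The kernel matrix therefore satisfies
$$G\succeq a_0\mathbf 1\mathbf 1^\top+c_L'\lambda_0I$$
for some $c_L'>0$. The least squared norm of an interpolant is $\sup_{e\ne0}\langle e,\beta_0\mathbf 1+v\rangle^2/e^\top Ge$. By Cauchy–Schwarz this is at most $\beta_0^2/a_0+\|v\|^2/(c_L'\lambda_0)$. Since $\lambda_0\le1$, the claim follows. ∎

The last lemma is an elementary form of the Hellinger-process bound of [12].

**Lemma 6.5.** Let $P$ and $Q$ be the laws of two finite Markov chains $(X_i)$ with the same initial law and transition kernels $P_i$ and $Q_i$. Put $\mathsf h_i^2=\mathsf h^2(P_i(X_{i-1},\cdot),Q_i(X_{i-1},\cdot))$ and $\delta=\mathbb E_P\sum_i\mathsf h_i^2$. Then
$$\mathrm{TV}(P,Q)\le0.04+150\delta+100\sqrt\delta.$$

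*Proof.* Under $P$, let $\zeta_i=\sqrt{Q_i(X_{i-1},X_i)/P_i(X_{i-1},X_i)}-1$. Given the past, $\zeta_i$ has mean $-\mathsf h_i^2/2$ and second moment at most $\mathsf h_i^2$. Hence $\mathbb E\sum\zeta_i^2\le\delta$ and $\mathbb E|\sum\zeta_i|\le\delta/2+\sqrt\delta$.

Except with probability $150\delta+100\sqrt\delta$, both $\sum\zeta_i^2$ and $|\sum\zeta_i|$ are at most $0.01$. In that case $\ln(Q/P)\ge2\sum(\zeta_i-\zeta_i^2)\ge-0.04$. The claim follows from $\mathrm{TV}(P,Q)=\mathbb E_P(1-Q/P)_+$. ∎
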